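# The approximation threshold of topic assignment in 0–1 data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a topic model and a 0–1 data vector, the topic assignment problem asks for the set of active topics that best explains the vector. Seppänen, Bingham and Mannila showed that the problem is NP-hard, and proposed models of bounded conspiracy as a reasonable subclass. We determine how well the negative log-likelihood can be approximated in this subclass. For small conspiracy, the best ratio attainable in polynomial time is the root of $\alpha=1+(\gamma-1)e^{-\alpha}$, unless P = NP. Here $\gamma>1$ compares the improbability of the primary topics with the amount of conspiracy. We also treat the two extremes. If the primary topics are probable enough, the best ratio at conspiracy $\theta$ is $1+\Theta(\theta^2)$. If they are unrestricted, it is $(1+o(1))\ln m$ for vectors with $m$ ones. All the algorithms are deterministic.

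## 1 Introduction

Documents, market baskets and lists of symptoms can all be recorded as 0–1 vectors. The ones in such a vector often have a few common causes, or *topics*. In the model of Bingham, Mannila and Seppänen [1, 2], several topics may be active at once, and an attribute has the value 1 if some active topic generates it. To interpret an observation with such a model, one has to decide which topics were active.

Theorem 1 of [2] states that it is NP-complete to decide whether some topic assignment reaches a given likelihood. Its authors regard the hard models as contrived, and turn to models with small topic probabilities and *bounded conspiracy*, where each attribute gets most of its weight from one primary topic. The theorem does not say whether the assignment problem is easier in these models, or how close to the optimum an efficient algorithm can come.

In this paper we answer both questions. The problem remains hard at every positive level of conspiracy, but its approximability varies greatly. Our main result replaces NP-completeness by an exact approximation threshold: we give an algorithm, and a reduction showing that its guarantee cannot be improved.

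We begin with a review of related work. The model is a two-layer noisy-OR network, of the kind used in medical diagnosis. Heckerman [3] computes its posterior marginals in time exponential in the number of ones, and Jaakkola and Jordan [4] give variational bounds. Arora et al. [5] learn the parameters from data. These works do not give approximation ratios for the best assignment, and we know of no earlier matching bounds for it.

For general Bayesian networks, the most probable explanation is hard to find [6] and to approximate [7, 8]. Sontag and Roy [9] study the corresponding problem for latent Dirichlet allocation. These results concern other classes of models.

Diagnosis has long been viewed as a set cover problem [10], and two of our reductions rest on the set cover results of Feige [11] and of Dinur and Steurer [12]. The equation for $\alpha$ is known from facility location. For $\gamma=3$ it gives the lower bound 1.463 of Guha and Khuller [13], whose way of balancing costs we follow. Nutov and Shalom [14] obtain ratios of this form by a greedy method. Their algorithm does not apply directly here: the loss of an attribute depends on all active topics together, and it can range from zero to infinity.

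Our algorithm rounds a linear program and then repairs the result. This scheme is standard for covering integer programs; see Chekuri and Quanrud [15], who obtain the ratio $\ln\Delta+\ln\ln\Delta+O(1)$ when each column has at most $\Delta$ nonzero entries. We use a relaxation with one distribution over sets of topics for each attribute, which lets us handle logarithmic losses in place of constraints.

Section 2 defines the problem and states the theorems. Section 3 describes the algorithm, Section 4 proves the guarantees, and Section 5 concludes. The reductions and the implementation of the algorithm are in the Appendix.

## 2 Topic Models

In this section we recall the model, put its likelihood in additive form, and state our results.

A topic model $\mathcal T$ has $k$ topics and $n$ attributes. Topic $i$ is active with probability $s_i$, and when active it generates attribute $A$ with probability $Q_{i,A}$. All these choices are independent, and the parameters are rational numbers written in binary. We identify an assignment $\boldsymbol t$ with its set $S$ of active topics. Given $S$, attribute $A$ has the value 1 with probability
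$$p_A(S)=1-\prod_{i\in S}(1-Q_{i,A}).$$
Let $\boldsymbol x$ be a data vector, let $X=\{A:x_A=1\}$ be its set of *observed* attributes, and let $m=|X|\ge1$. Then
$$P(\boldsymbol x\mid \boldsymbol t,\mathcal T)=\prod_{A\in X}p_A(S)\prod_{B\notin X}(1-p_B(S)).$$

The *conditional* version of the problem maximizes this probability. The *joint* version maximizes $P(\boldsymbol t\mid\mathcal T)P(\boldsymbol x\mid\boldsymbol t,\mathcal T)$, and for it we assume $s_i\le1/2$. All our theorems hold for both versions.

Theorem 1 of [2] is stated for the conditional version, and its printed reduction needs a small repair. There, activating every topic makes the data vector certain, and the choice $s_i=1/2$ gives all assignments the same prior. With a common value $s_i<1/2$ the argument proves the joint version. Our proofs do not depend on it.

In either version, the negative logarithm of the probability is the *loss*
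$$L(S)=c_0+\sum_{i\in S}c_i+\sum_{A\in X}f_A(S),\qquad f_A(S)=-\ln p_A(S).$$
In the conditional version, $c_0=0$ and $c_i=-\sum_{B\notin X}\ln(1-Q_{i,B})$. In the joint version, $c_0=-\sum_i\ln(1-s_i)$, and $c_i$ has the additional term $\ln((1-s_i)/s_i)$. We call $c_i\ge0$ the *price* of topic $i$. We write $c(S)=\sum_{i\in S}c_i$, and likewise for other vectors.

We discard topics of infinite price and assume that the minimum loss $L^*$ is finite, which can be tested by activating all remaining topics. An *$r$-approximation* is a set $S$ with $L(S)\le rL^*$. Equivalently, its probability is at least $(P^*)^r$, where $P^*=e^{-L^*}$ is the optimum.

Following [2], a model has *$\theta$-bounded conspiracy* if each attribute $A$ has a *primary* topic $i$ with
$$\sum_{j\ne i}Q_{j,A}\le\theta Q_{i,A}.$$
We take $0<\theta<1$ and write $\lambda=\ln(1/\theta)$. Explaining an attribute without its primary topic adds at least $\lambda$ to its loss, so it is natural to measure prices in units of $\lambda$. For $\gamma\ge1$, we call an instance *$(\theta,\gamma)$-bounded* if the model has $\theta$-bounded conspiracy and the primary topic $i$ of each observed attribute satisfies
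$$c_i+1\le\gamma\lambda.$$
For example, the inequality holds for every data vector if $s_i\prod_A(1-Q_{i,A})\ge e\theta^\gamma$. For rare topics that generate few attributes, $\gamma$ in the joint version is thus roughly $\ln s_i/\ln\theta$.

Let $\alpha(\gamma)\ge1$ be the unique root of
$$\alpha=1+(\gamma-1)e^{-\alpha}.$$
We have $\alpha(1)=1$, $\alpha(2)\approx1.278$, $\alpha(3)\approx1.463$ and $\alpha(10)\approx2.101$.

**Theorem 1.**

*(a) Fix $\theta$, $\gamma$ and $r>\max\{\alpha(\gamma),1/(1-\theta)\}$. On $(\theta,\gamma)$-bounded instances, an $r$-approximation can be found in deterministic polynomial time.*

*(b) Fix $\gamma>1$ and $1\le r<\alpha(\gamma)$. For every sufficiently small fixed rational $\theta$, the following problem is NP-hard: given a $(\theta,\gamma)$-bounded instance and a threshold $\rho$, distinguish $P^*\ge\rho$ from $P^*<\rho^r$. This holds even if all topic probabilities are equal and less than $\theta$, all entries of $\mathbf Q$ are at most $1/2$, and each row and column of $\mathbf Q$ has a bounded number of nonzero entries.*

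The algorithm in (a) uses $\theta$ and $\gamma$ only through an upper bound on the maximum. Hence the two parts meet.

**Corollary 1.** *Let $\gamma>1$, and consider the instances that are $(\theta,\gamma)$-bounded for some $\theta\le1-1/\alpha(\gamma)$. Unless P = NP, the infimum of the ratios attainable on them in polynomial time is exactly $\alpha(\gamma)$.*

What happens at the ends of the scale? When the primary topics are cheap, the error is of second order in the conspiracy, but it does not vanish.

**Theorem 2.** *Fix a rational $\theta\le1/2$. Consider instances with $\theta$-bounded conspiracy in which the primary topic of each observed attribute has price at most $\lambda$. A $(1+2\theta^2)$-approximation can be found in deterministic polynomial time, while finding a $(1+\theta^2/2000)$-approximation is NP-hard.*

When the prices are unrestricted, bounded conspiracy does not change the leading term at all. Let $N_A=\{i:Q_{i,A}>0\}$, and let $\Delta\le m$ be the largest number of observed attributes that one topic can generate.

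**Theorem 3.** *For arbitrary models, a $(\ln\Delta+3)$-approximation can be found in deterministic polynomial time. For every fixed $\epsilon\in(0,1)$ and rational $\theta\in(0,1)$, finding a $(1-\epsilon)\ln m$-approximation for all large $m$ is NP-hard, even with $\theta$-bounded conspiracy and equal topic probabilities less than $\theta$.*

In proving the upper bounds we take $c_0=0$, since adding a nonnegative constant to the loss preserves an approximation guarantee.

## 3 Using Fractional Assignments

We now let each observed attribute choose its own random explanation. A *fractional assignment* consists of numbers $y_i\ge0$ and, for each $A\in X$, a distribution $\mu_A$ on nonempty subsets of $N_A$ such that
$$\sum_{S\ni i}\mu_A(S)\le y_i\quad\text{for all }i.$$
Its *value* is $\sum_ic_iy_i+\sum_A\bar f_A$, where $\bar f_A=\sum_S\mu_A(S)f_A(S)$. The least value is at most $L^*$.

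Let $L_A=\min_S(c(S)+f_A(S))$ be the cost of explaining $A$ alone. The algorithm has a parameter $\tau\ge1$, and in outline it is as follows.

- Find a fractional assignment of nearly minimum value.
- Form a set $R$ by including each topic $i$ independently with probability $\min\{1,\tau y_i\}$.
- For every $A\in X$ with $f_A(R)>L_A$, add a set of topics that attains $L_A$.

Adding topics never increases any $f_A$. The resulting loss is therefore at most
$$\Psi(R)=c(R)+\sum_{A\in X}\min\{f_A(R),L_A\}.$$
The next proposition, proved in the Appendix, says that it suffices to bound the expectation of $\Psi$.

**Proposition 1.** *Let $\tau\ge1$ be rational and let $r\ge1$. Suppose that for every fractional assignment of an instance, $E\,\Psi(R)$ is at most $r$ times its value. Then a $(1+\epsilon)r$-approximation can be found deterministically, in time polynomial in $1/\epsilon$ and the encoding length of the instance and $\tau$.*

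For a fixed attribute $A$, give topic $i$ the *weight* $w_i=-\ln(1-Q_{i,A})\in[0,\infty]$. Then
$$f_A(S)=-\ln(1-e^{-w(S)}),$$
so we need to know how much weight $R$ collects.

In the next two propositions, $w_i\in[0,\infty]$ are arbitrary weights, $0<z<\infty$, and $\nu$ is a nonnegative measure on sets of topics with total mass $\sigma$. We write $\nu_i=\sum_{S\ni i}\nu(S)$. The set $R$ contains each $i$ independently with some probability $p_i\ge\min\{1,\nu_i\}$.

The first proposition is a form of a known inequality for submodular functions [16]. The device of setting aside the topics that are chosen with certainty comes from [17].

**Proposition 2.** *If $\sigma>0$, then*
$$E\,(z-w(R))^+\le e^{-\sigma}z+\frac{1-e^{-\sigma}}{\sigma}\sum_S\nu(S)(z-w(S))^+.$$

*Proof.* The set $K=\{i:\nu_i\ge1\}$ is always contained in $R$, so we may assume that $z'=z-w(K)>0$. For $i\notin K$ put $v_i=\min\{1,w_i/z'\}$. Let $h\in[0,z']$ be the mean of $(z'-w(S\setminus K))^+$ under $\nu/\sigma$. Then $\sum_{i\notin K}p_iv_i\ge\sigma(1-h/z')$, and
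$$E\,(z-w(R))^+\le z'\,E\prod_{i\in R\setminus K}(1-v_i)\le z'e^{-\sigma(1-h/z')}\le e^{-\sigma}z'+(1-e^{-\sigma})h.$$
The last step is convexity in $h$. Finally, $z'\le z$ and $(z'-w(S\setminus K))^+\le(z-w(S))^+$. ☐

The second proposition bounds the probability of any shortfall, however small. A Chernoff bound gives $O(\sigma e^{-\sigma})$ for large $\sigma$. The factor $\sigma$ can be removed because the probabilities come from whole sets of sufficient weight.

**Proposition 3.** *If $w(S)\ge z$ whenever $\nu(S)>0$, then $P(w(R)<z)\le7e^{-\sigma}$.*

*Proof.* We first record a standard comparison. Suppose that $v_i\in[0,1]$ and $\sum_ip_iv_i\ge\zeta\ge0$, and let $N$ be Poisson with mean $\zeta$. Then $E\,\psi(v(R))\le E\,\psi(N)$ for convex nonincreasing $\psi$. Indeed, a convex function lies on or below the line through its values at 0 and 1 on $[0,1]$, and on or above that line at every integer. So we may replace the terms of $v(R)$ one at a time by Poisson variables with the same means, and then lower the total mean to $\zeta$. The functions $(2-\cdot)^+$ and $(3-\cdot)^+$ give
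$$P(v(R)<1)\le(2+\zeta)e^{-\zeta},\qquad P(v(R)<2)\le(3+2\zeta+\zeta^2/2)e^{-\zeta}.\tag{1}$$

Remove the topics with $\nu_i\ge1$, and subtract their weight from $z$. If nothing positive remains, we are done. Otherwise rescale, so that $z=1$ and $p_i\ge\nu_i$ for all $i$. We show that whenever the mass of $\nu$ is at least $\sigma\ge0$,
$$P(w(R)<1)\le V(\sigma):=7e^{-\sigma}-(4+2\sigma)e^{-2\sigma}.$$
The function $V$ is decreasing and $V(3/2)>1$, so only $\sigma\ge3/2$ needs proof. We use induction on the number of topics with weight greater than $1/2$.

If there are none, apply the second bound in (1) with $v_i=2w_i$ and $\zeta=2\sigma$. It gives $(3+4\sigma+2\sigma^2)e^{-2\sigma}$, which is at most $V(\sigma)$ because $7+6\sigma+2\sigma^2\le7e^\sigma$.

Otherwise let $j$ be a heaviest topic and put $p=p_j$. The sets avoiding $j$ have mass at least $\sigma-p$. Given $j\notin R$, the probability of a shortfall is thus at most $V(\sigma-p)$.

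Now condition on $j\in R$. There is no shortfall if $w_j\ge1$. If $w_j<1$, put $d=1-w_j<1/2$ and $v_i=\min\{1,w_i/d\}$. Every set with $w(S)\ge1$ has $v(S)\ge2$:

- If at least two members have $v_i=1$, this is immediate.
- If exactly one does, the others have total weight at least $1-w_j=d$, and they contribute at least 1.
- If none does, then $v(S)\ge1/d>2$.

Hence $\sum_{i\ne j}p_iv_i\ge2\sigma-p$. A shortfall implies $v(R\setminus\{j\})<1$, which by (1) has probability at most $(2+2\sigma-p)e^{p-2\sigma}$.

Put $h=2+2\sigma$. Combining the two cases, we see that $e^{2\sigma}P(w(R)<1)$ is at most
$$H(p)=7e^\sigma(1-p)e^p-(1-p)(h+2-2p)e^{2p}+p(h-p)e^p.$$
For $0\le p\le1$, the inequalities $1+p\le e^p\le e$ and $(1-p)e^p\le1$ give
$$\begin{aligned}e^{-p}H'(p)&=-7pe^\sigma+h\bigl(1+p-(1-2p)e^p\bigr)+4p(1-p)e^p-2p-p^2\\&\le p\bigl(-7e^\sigma+4e(1+\sigma)+2\bigr).\end{aligned}$$
The last factor is negative at $\sigma=3/2$ and decreases from there. Thus $H(p)\le H(0)=e^{2\sigma}V(\sigma)$. ☐

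## 4 Approximation Results

### 4.1 Bounded Conspiracy

*Proof of Theorem 1(a).* Choose a rational $\tau$ with $\max\{\alpha(\gamma),1/(1-\theta)\}\le\tau<r$. Then
$$(\gamma-1)e^{-\tau}\le\tau-1.\tag{2}$$
Clearly $E\,c(R)\le\tau\sum_ic_iy_i$. By Proposition 1, it suffices to prove for each $A\in X$ that
$$E\min\{f_A(R),L_A\}\le\tau\bar f_A.\tag{3}$$

Let $i$ be the primary topic of $A$, and put $Q=Q_{i,A}$ and $b=-\ln Q$. If $i\notin S$, then $p_A(S)\le\theta Q$. If $i\in S$, then $Q\le p_A(S)\le Q(1+\theta(1-Q))$. Since $1-Q\le b$, we obtain
$$f_A(S)\ge b+\lambda\quad(i\notin S),\qquad(1-\theta)b\le f_A(S)\le b\quad(i\in S).\tag{4}$$

Let $u=\sum_{S\ni i}\mu_A(S)$. If $\tau u\ge1$, then $R$ always contains $i$, and (3) follows from $b\le\bar f_A/(1-\theta)$. Assume therefore that $\tau u<1$. By (4), the mean of $f_A$ under $\mu_A$ conditioned on $i\notin S$ equals $b+\lambda+d$ for some $d\ge0$, and
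$$\bar f_A\ge(1-\theta)b+(1-u)(\lambda+d).\tag{5}$$

The primary topic provides a repair of bounded cost:
$$L_A\le c_i+b\le M,\qquad\text{where }M=b+\gamma\lambda-1\ge0.$$
Truncating the loss at $M$ destroys its convexity, so we use a tangent instead. Let $g(p)=-\ln p$ for $e^{-M}\le p\le1$, and $g(p)=M+1-e^Mp$ for $0\le p\le e^{-M}$. The function $G(w)=g(1-e^{-w})$ is convex and nonincreasing, with $G(0)=b+\gamma\lambda$ and $G(\infty)=0$. Moreover,
$$\min\{f_A(S),L_A\}\le G(w(S))\le f_A(S).$$

Apply Proposition 2 to the topics other than $i$, with $\nu$ equal to $\tau\mu_A$ restricted to the sets avoiding $i$. Its mass is $\sigma=\tau(1-u)>0$. Since $G(w)=\int_0^\infty(z-w)^+G''(z)\,dz$ and $G''\ge0$, integration over $z$ gives
$$\begin{aligned}E\bigl[G(w(R))\mid i\notin R\bigr]&\le e^{-\sigma}(b+\gamma\lambda)+(1-e^{-\sigma})(b+\lambda+d)\\&\le b+\lambda+d+e^{-\sigma}(\gamma-1)\lambda.\end{aligned}$$
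The event $i\notin R$ has probability at most $1-\tau u$, and outside it $f_A(R)\le b$. Also,
$$(1-\tau u)e^{-\sigma}=(1-\tau u)e^{\tau u}e^{-\tau}\le e^{-\tau}.$$
Using (2), we conclude that
$$\begin{aligned}E\min\{f_A(R),L_A\}&\le b+(1-\tau u)(\lambda+d)+(\tau-1)\lambda\\&\le b+\tau(1-u)(\lambda+d).\end{aligned}$$
As $\tau(1-\theta)\ge1$, this and (5) imply (3). ☐

### 4.2 Cheap Primary Topics

In this case no linear program is needed. We activate the primary topics and test each of the other topics separately.

*Proof of the upper bound in Theorem 2.* Let $K$ be the set of primary topics of observed attributes. By (4), adding a missing member of $K$ to a set of finite loss reduces some $f_A$ by at least $\lambda$. This covers its price, so some optimal set contains $K$.

Put $P_A=p_A(K)$ and $h_A=(1-P_A)/P_A$. For $T$ disjoint from $K$, let $z_A=\sum_{j\in T}Q_{j,A}\le\theta P_A$. Then
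$$f_A(K\cup T)=f_A(K)-\ln(1+h_Ap_A(T)).$$
From $z_A-z_A^2/2\le p_A(T)\le z_A$ and $y-y^2/2\le\ln(1+y)\le y$ for $y\ge0$, we get
$$0\le h_Az_A-\ln(1+h_Ap_A(T))\le\tfrac12h_A(1+h_A)z_A^2\le\tfrac12\theta^2(1-P_A).$$
Furthermore, $f_A(K\cup T)\ge1-p_A(K\cup T)\ge(1-\theta)(1-P_A)$, so $\sum_A(1-P_A)\le2L^*$. Hence the linear function
$$\tilde L(T)=L(K)+\sum_{j\in T}\Bigl(c_j-\sum_{A\in X}h_AQ_{j,A}\Bigr)$$
satisfies $0\le L(K\cup T)-\tilde L(T)\le\theta^2L^*$.

Compute rationals $c'_j\in[c_j,(1+\theta^2)c_j]$, and let $T$ consist of the topics $j\notin K$ with $c'_j<\sum_Ah_AQ_{j,A}$. This set minimizes $\tilde L$ with $c'$ in place of $c$. Comparison with an optimal set gives $\tilde L(T)\le(1+\theta^2)L^*$, and so $L(K\cup T)\le(1+2\theta^2)L^*$. ☐

### 4.3 Arbitrary Models

*Proof of the upper bound in Theorem 3.* Fix $A\in X$ and a level $\phi>0$. Let $q(\phi)$ be the probability under $\mu_A$ that $f_A(S)>\phi$. The condition $f_A(S)\le\phi$ has the form $w(S)\ge z$ with $0<z<\infty$. Proposition 3, applied to $\tau\mu_A$ restricted to these sets, gives
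$$P(f_A(R)>\phi)\le\min\{1,7e^{-\tau(1-q(\phi))}\}\le7e^{-\tau}+\tau q(\phi).$$
The second inequality holds because the middle expression has slope at most $\tau$ as a function of $q$. Integrating over $0<\phi<L_A$, we obtain
$$E\min\{f_A(R),L_A\}\le7e^{-\tau}L_A+\tau\bar f_A.$$

Averaging over $\mu_A$ shows that $L_A\le\sum_{i\in N_A}c_iy_i+\bar f_A$. Thus $\sum_AL_A$ is at most $\Delta$ times the value of the fractional assignment, and Proposition 1 applies with $r=\tau+7\Delta e^{-\tau}$. For a rational $\tau$ between $\ln(7\Delta)$ and $\ln(7\Delta)+0.01$, we have $r<\ln\Delta+2.96$. It remains to take $\epsilon=0.01/(\Delta+3)$. ☐

## 5 Concluding Remarks

We strengthened the NP-completeness theorem of [2] to matching bounds on approximation. Bounded conspiracy helps to an extent governed by the prices of the primary topics: as they grow, the best ratio passes from $1+\Theta(\theta^2)$ through $\alpha(\gamma)$ to $(1+o(1))\ln m$.

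Some questions are left open. The lower bound of Theorem 1 approaches $\alpha(\gamma)$ as $\theta$ decreases, and we have not determined the threshold at a single fixed $\theta$. The data vectors in our reductions are unlikely under their models, so better ratios may be possible on generated data. Finally, the general algorithm uses the ellipsoid method and has not been tested on data. A combinatorial algorithm with the same guarantee would be useful.

## References

1. Bingham, E., Mannila, H., Seppänen, J.K.: Topics in 0–1 data. In: KDD. (2002) 450–455
2. Seppänen, J.K., Bingham, E., Mannila, H.: A simple algorithm for topic identification in 0–1 data. In: PKDD. (2003)
3. Heckerman, D.: A tractable inference algorithm for diagnosing multiple diseases. In: UAI. (1989)
4. Jaakkola, T.S., Jordan, M.I.: Variational probabilistic inference and the QMR-DT network. J. Artif. Intell. Res. **10** (1999) 291–322
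5. Arora, S., Ge, R., Ma, T., Risteski, A.: Provable learning of noisy-or networks. In: STOC. (2017)
6. Shimony, S.E.: Finding MAPs for belief networks is NP-hard. Artificial Intelligence **68** (1994) 399–410
7. Abdelbar, A.M., Hedetniemi, S.M.: Approximating MAPs for belief networks is NP-hard and other theorems. Artificial Intelligence **102** (1998) 21–38
8. Kwisthout, J.: Tree-width and the computational complexity of MAP approximations in Bayesian networks. J. Artif. Intell. Res. **53** (2015) 699–720
9. Sontag, D., Roy, D.M.: Complexity of inference in latent Dirichlet allocation. In: NIPS. (2011)
10. Reggia, J.A., Nau, D.S., Wang, P.Y.: Diagnostic expert systems based on a set covering model. Int. J. Man-Machine Studies **19** (1983) 437–460
11. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45** (1998) 634–652
12. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: STOC. (2014) arXiv:1305.1979
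13. Guha, S., Khuller, S.: Greedy strikes back: Improved facility location algorithms. J. Algorithms **31** (1999) 228–248
14. Nutov, Z., Shalom, E.: Approximating activation edge-cover and facility location problems. arXiv:1812.09880 (2018)
15. Chekuri, C., Quanrud, K.: On approximating (sparse) covering integer programs. In: SODA. (2019) arXiv:1807.11538
16. Calinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a submodular set function subject to a matroid constraint. In: IPCO. (2007)
17. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: SODA. (2000)
18. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27** (1998) 763–803
19. Håstad, J.: Some optimal inapproximability results. J. ACM **48** (2001) 798–859
20. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
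21. Carr, R., Vempala, S.: Randomized metarounding. Random Structures & Algorithms **20** (2002) 343–352
22. Gopalan, P., Klivans, A., Meka, R., Štefankovič, D., Vempala, S., Vigoda, E.: An FPTAS for #Knapsack and related counting problems. In: FOCS. (2011)

## Appendix

In all three reductions, every topic has probability $\theta/(1+\theta)$. This contributes $\lambda$ to each price in the joint version and nothing in the conditional version. In both, $0\le c_0\le k\ln(1+\theta)$.

We can set the price of a topic to $\ln y$ for any rational $y\ge1/\theta$. To do so, give it $O(1+\log y)$ attributes that no other topic generates and that have the value 0 in $\boldsymbol x$. All but one have probability $1/2$, and the last has a suitable probability at most $1/2$. These attributes do not affect the conspiracy bound.

The following lemma is Feige's construction [11]. We include the proof because we need the degree bounds.

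**Lemma 1.** *For every $\eta\in(0,1)$ there is a constant $D$ for which the following is NP-hard. The input is a family of nonempty sets on $m$ elements and an integer $\kappa\in[m/D,m]$. Each set has at most $D$ elements, and each element lies in at most $D$ sets. The task is to distinguish between two cases:*

- *Some $\kappa$ sets cover all elements.*
- *For all $\beta\ge0$, any $\beta\kappa$ sets leave at least $(e^{-\beta}-\eta)m$ elements uncovered.*

*Proof.* A projection game is a bipartite graph with sides $Y,Z$ and a map $\psi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\psi_e$ sends the label of $u$ to that of $v$. For every $\delta>0$, it is NP-hard to distinguish games in which all edges can be satisfied from games in which at most a fraction $\delta$ can. This holds for biregular graphs, with degrees and alphabets bounded in terms of $\delta$ ([18]; see [11, Section 2]).

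Fix an integer $q\ge2$. The elements are the tuples $(v,e_1,\dots,e_q,h)$, where $v\in Z$, the $e_j=(u_j,v)$ are edges with repetition allowed, and $h:\Sigma'\to\{1,\dots,q\}$. There is one set for each $(u,a)\in Y\times\Sigma$. It contains the tuple if $u_j=u$ and $h(\psi_{e_j}(a))=j$ for some $j$. Put $\kappa=|Y|$. The stated bounds hold with $D$ depending only on $q$ and $\delta$. A labeling that satisfies all edges gives a cover by $\kappa$ sets: take $j$ to be the value of $h$ at the label of $v$.

Suppose instead that at most a fraction $\delta$ can be satisfied. A choice of $\beta\kappa$ sets gives lists $I_u\subseteq\Sigma$ of average size $\beta$. We may assume $\beta\le\ln(1/\eta)$. Draw an element uniformly; each $u_j$ is then uniform on $Y$. For any $K>0$, the probability that some $|I_{u_j}|$ exceeds $K$ is at most $q\beta/K$.

For $j\ne j'$, let $\xi$ be the probability that $I_{u_j}$ and $I_{u_{j'}}$ both have size at most $K$ and have intersecting projections. Label each $u$ at random from its list. Label each $v$ by projecting a random list member along a random incident edge, and use arbitrary labels where lists are empty. This satisfies an expected fraction at least $\xi/K^2$ of the edges, so $\xi\le K^2\delta$.

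If the $q$ projected lists are disjoint, the element is uncovered with probability at least $(1-1/q)^{\sum_j|I_{u_j}|}$ over $h$. By Jensen's inequality, the uncovered fraction is therefore at least
$$(1-1/q)^{q\beta}-q\beta/K-q^2K^2\delta.$$
Choosing first $q$ large, then $K$ large, and then $\delta$ small makes this at least $e^{-\beta}-\eta$ for all $\beta\le\ln(1/\eta)$. ☐

*Proof of Theorem 1(b).* Write $\alpha=\alpha(\gamma)>1$, and choose $\eta$ so that $\alpha^2-(\gamma-1)\eta>r\alpha$. Take an instance from Lemma 1. By copying each element a constant number of times and increasing $D$, we may assume that $(\alpha-1)m/\kappa\ge1$. The constants in the $O$-terms below do not depend on $\theta$.

For each element, create an observed attribute and an *element topic* that generates it with probability $1/2$. For each set, create a *set topic* that generates the attribute of each of its elements with probability $\theta/(2D)$. The conspiracy is $\theta$-bounded, with the element topics primary for the observed attributes. There are at most $(D+1)m$ topics, so $c_0=O(m)$.

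Give each element topic a price in $[\gamma\lambda-2,\gamma\lambda-1]$. Give each set topic a price in $[a,a+1]$, where $a=(\alpha-1)\lambda m/\kappa$. Multiples of $\ln2$ will do, and for small $\theta$ all these prices are at least $\lambda$. The instance is $(\theta,\gamma)$-bounded. For fixed $\theta$ the prices are bounded, and hence so are the numbers of nonzero entries in the rows and columns of $\mathbf Q$.

If $\kappa$ sets cover all elements, activating their topics gives a loss of at most
$$c_0+\kappa(a+1)+m(\lambda+\ln(2D))\le\alpha\lambda m+Cm$$
for a constant $C$. Let $\rho$ be a power of $1/2$ such that $-\ln\rho$ exceeds the right-hand side by an amount in $[0,1]$. Then $P^*\ge\rho$.

In the other case, consider an assignment $S$ of finite loss with $\beta\kappa$ active set topics. Each element contributes at least $\lambda$, either through the price of its topic or, by (4), through the loss of its attribute. An uncovered element must have its own topic active, and contributes at least $\gamma\lambda-2$. Thus
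$$L(S)\ge\lambda m\bigl[(\alpha-1)\beta+1+(\gamma-1)(e^{-\beta}-\eta)\bigr]-2m.$$
The bracket is convex in $\beta$. Since $(\gamma-1)e^{-\alpha}=\alpha-1$, its minimum is at $\beta=\alpha$, where it equals $\alpha^2-(\gamma-1)\eta>r\alpha$. On the other hand, $-r\ln\rho=r\alpha\lambda m+O(m)$. For all sufficiently large $\lambda$ we get $L^*>-r\ln\rho$, that is, $P^*<\rho^r$. ☐

*Proof of the lower bound in Theorem 2.* It is NP-hard to find a cut whose size is at least a fixed fraction greater than $16/17$ of the maximum [19]. Take a graph with edge set $E$ and no isolated vertices. Put $q=\theta/4$ and $\omega=1+2q-q^2$, and fix an integer $N$ with $N\ln\omega\ge\lambda$. Since $\ln\omega\le1/4$, we have $N\ge4\lambda$ and $N\ge3$.

Create $2N$ observed attributes for each edge. One primary topic generates each of them with probability $1/2$ and generates nothing else, so its price is at most $\lambda$. Each vertex $v$ has a topic of price $N\deg(v)\ln\omega$, which generates each attribute of each incident edge with probability $q$. The conspiracy is $\theta$-bounded. As in Section 4.2, activating the primary topic never increases the loss, so we assume that it is active.

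An attribute with 0, 1 or 2 active endpoints has probability $1/2$, $(1+q)/2$ or $\omega/2$, respectively. Distribute the vertex prices by charging it $\frac12\ln\omega$ for each active endpoint. It then contributes $\ln2$ if its edge is uncut, and $\ln2-\delta$ if its edge is cut, where
$$\delta=\tfrac12\ln\frac{(1+q)^2}{\omega}\ge\frac{q^2}{(1+q)^2}\ge\frac{\theta^2}{21}.$$
Hence the loss is a constant minus $2N\delta$ times the size of the cut.

We have $c_0+\lambda\le3|E|\ln(3/2)+N/4\le N|E|$, and therefore $L^*\le3N|E|$. A $(1+\zeta)$-approximation thus misses the maximum cut by at most $3\zeta|E|/(2\delta)$ edges. The maximum is at least $|E|/2$, so the relative error is at most $63\zeta/\theta^2$. For $\zeta=\theta^2/2000$ this is less than $1/17$. ☐

*Proof of the lower bound in Theorem 3.* For every fixed $\epsilon'>0$, it is NP-hard to approximate set cover on $m$ elements within $(1-\epsilon')\ln m$ [12, Corollary 1.5]. Given an instance with optimum $\kappa\ge1$, build the model from the proof of Theorem 1(b), now with $D$ equal to the number of sets. Put $Z=k+m\ln(2D/\theta)$, and give all topics the same polynomially bounded price $a\ge Z/\epsilon$.

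An optimal cover shows that $L^*\le a\kappa+Z\le(1+\epsilon)a\kappa$. Conversely, an assignment $S$ of finite loss yields a cover by at most $|S|\le L(S)/a$ sets, if we replace each element topic by a set containing that element. A $(1-\epsilon)\ln m$-approximation of the loss would therefore approximate set cover within $(1-\epsilon^2)\ln m$. ☐

*Proof of Proposition 1.* We combine the usual approximation scheme for knapsack, the ellipsoid method with approximate separation [20, 21], and conditional expectations. The expectations are estimated by compressing distributions, as in approximate knapsack counting [22]. We may assume $\epsilon\le1$. Let $\eta=1/\lceil C/\epsilon\rceil$ for a sufficiently large absolute constant $C$.

*Rational losses.* Let $\Lambda$ be the piecewise linear function with $\Lambda((1+\eta)^j)=j\eta$ for $j=0,1,\dots$. Its slope at $y$ lies between $1/y$ and $(1+\eta)/y$, so $\ln y\le\Lambda(y)\le(1+\eta)\ln y$. Replace $c_i$ by $\Lambda(e^{c_i})$ and $f_A(S)$ by $\Lambda(1/p_A(S))$. The finite values are now rationals computable in polynomial time, and $f_A$ is still a nonincreasing function of $p_A$. The loss changes by a factor of at most $1+\eta$, and the hypothesis holds with $(1+\eta)r$. We work with the new quantities from here on.

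*One attribute.* Given rational prices $\pi_i\ge0$, we can minimize $\pi(S)+f_A(S)$ over $S\subseteq N_A$ within a factor $1+\eta$. Try each possible largest price $\bar\pi$ in an optimal set, and discard the dearer topics. If $\bar\pi=0$, take all remaining topics. Otherwise round the prices down to multiples of $\eta\bar\pi/k$. For each of the $O(k^2/\eta)$ rounded totals, dynamic programming finds a set minimizing $\prod_{i\in S}(1-Q_{i,A})$. At the total of the optimal set, the set found has no larger $f_A$, and its price is larger by at most $\eta\bar\pi$. We return the best candidate.

With $\pi=c$ we obtain repair sets $T_A$ of cost $L'_A=c(T_A)+f_A(T_A)\le(1+\eta)L_A$. Put $W=\sum_AL'_A$. Since $L_A\le L^*$, we have $W/(2m)\le L^*\le W$. If $W=0$, the union of the $T_A$ is optimal, so assume $W>0$.

*The linear program.* The dual of minimizing the value of a fractional assignment is to maximize $\sum_A\beta_A$ subject to
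$$\pi_{i,A}\ge0,\qquad\sum_A\pi_{i,A}\le c_i,\qquad\beta_A\le\sum_{i\in S}\pi_{i,A}+f_A(S)\quad(\emptyset\ne S\subseteq N_A).$$
For a target $M$, run the ellipsoid method on this system together with $\sum_A\beta_A\ge M$. At each query point, check the constraints that do not involve a set $S$. Then check, for each $A$, the constraint of the set returned by the procedure above with prices $\pi_{\cdot,A}$.

If a point passes all checks, stop the run. The point $(\beta/(1+\eta),\pi)$ is then dual feasible, so $M\le(1+\eta)L^*$. If no point passes, the method ends with a polynomial list of constraints that have no common solution. By duality, the sets in this list support a fractional assignment of value less than $M$, which we find by solving the restricted program.

Try $M=(1+\eta)^jW/(2m)$ for $j=0,1,\dots$ until the second outcome occurs. This takes polynomially many runs and gives a fractional assignment of value at most $(1+\eta)^2L^*$.

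*Removing the randomness.* Define $\Psi'$ like $\Psi$, with $L'_A$ in place of $L_A$, so that $\Psi'\le(1+\eta)\Psi$. Decide the topics one at a time, always choosing the alternative with the smaller estimated conditional expectation of $\Psi'$.

To estimate the term of $A$, build the distribution of $p_A(R)$ by including one topic at a time. After each step, replace the distribution by the uniform distribution on its quantiles of orders $1/N,2/N,\dots,1$. Each replacement changes the distribution function by at most $1/N$. Including a further independent topic applies a mixture of nondecreasing maps, which does not increase the maximum difference between two distribution functions. The final difference is thus at most $k/N$. Every atom has the form $p_A(S)$, so the computation takes time polynomial in the input size and $N$.

The function $\min\{f_A,L'_A\}$ is monotone in $p_A$ and takes values in $[0,L'_A]$. Hence each estimate of a conditional expectation of $\Psi'$ has error at most $kW/N$. With $N=4mk^2/\eta$, the $k$ decisions produce a set $R_0$ with
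$$\Psi'(R_0)\le E\,\Psi'(R)+2k^2W/N\le E\,\Psi'(R)+\eta L^*.$$
Add $T_A$ to $R_0$ for every $A$ with $f_A(R_0)>L'_A$. The resulting loss is at most $\Psi'(R_0)$. In terms of the original loss this is at most $(1+O(\eta))rL^*$, and hence at most $(1+\epsilon)rL^*$ by the choice of $C$. ☐
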